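# A variational maximum principle for smooth optimal processes in quasi-linear hyperbolic systems with starting control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control by initial conditions is studied for strictly hyperbolic systems of balance laws in one space variable whose characteristic fields are genuinely nonlinear or linearly degenerate. The optimal state is assumed to be of class $C^2$, but not small. For needle variations of small fixed amplitude, which generally create shocks, the principal part of the cost increment is found. It yields a variational maximum principle, with one ordinary differential problem for each linearly degenerate field. For such states and variations, the pointwise maximum principle holds in all problems with a given flux if and only if every field is genuinely nonlinear. Gas dynamics serves as an example.

**Keywords:** optimal control; hyperbolic balance laws; needle variation; variational maximum principle

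**AMS Subject Classifications:** 49K20; 35L65

## 1. Introduction

Models of gas flow, water waves and chromatography lead to the control of quasi-linear hyperbolic systems through their initial or boundary data. It is natural to ask what form Pontryagin's maximum principle takes in such problems.

For semi-linear systems the pointwise principle is false [16]. Arguchintsev [2] found its replacement, a variational maximum principle involving one ordinary differential equation along each characteristic. The reason is that a needle variation keeps a finite amplitude in narrow characteristic bands.

For conservation laws, sensitivity formulas and optimality conditions are known for scalar equations [15] and for piecewise smooth solutions of systems [3,5,6]. These works allow shocks in the optimal state. However, they describe state increments by infinitesimal changes of amplitude and shifts of existing jumps. A needle variation of the initial state is not of this kind. It creates new waves of finite size, which interact with one another however narrow the needle is.

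This article computes the effect of such a variation on the cost. The genuinely nonlinear waves decay and contribute only linearly. Each linearly degenerate field retains a thin layer of finite amplitude. The initial content of the layer is determined by an auxiliary conservation law, and its state and thickness then obey ordinary differential equations. This gives a variational maximum principle (Theorem 3.1). It also identifies linear degeneracy as the cause of the failure of the pointwise principle (Corollary 3.2) and gives a condition of Legendre type (Corollary 3.3).

We treat starting controls on the whole line. The optimal state must be of class $C^2$, and the amplitude of the needle must lie below a threshold independent of its width. The state, the source and the time interval need not be small. Optimal states with shocks are not covered.

For perturbations of a constant state without a source, the splitting into decaying and travelling waves is due to Liu [12,13]. Here the required estimates are proved near an arbitrary smooth solution. Backward characteristics are used in the tradition of [10,11]. The layer equations are related to the profile equations for large oscillations of linearly degenerate fields [9,14].

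## 2. Problem statement

Consider the system

$$x_t+F(x)_s=f(x,s,t),\qquad s\in\mathbb R,\quad t\in[0,T],\tag{1}$$

with the initial condition

$$x(s,0)=p(u(s),s),\quad s\in S;\qquad x(s,0)=x^0(s),\quad s\notin S.\tag{2}$$

Here $S$ is a compact segment. The control $u$ is bounded and measurable, with values in an arbitrary set $U\subset\mathbb R^r$. The cost to be minimized is

$$J(u)=\int\varphi(x(s,T),s)\,ds+\iint\Phi(x,s,t)\,ds\,dt+\int_S g(u(s),s)\,ds.\tag{3}$$

We make the following assumptions.

1. $F$ is smooth on an open set $O\subset\mathbb R^n$. The matrix $A=F_x$ has eigenvalues $\lambda_1<\dots<\lambda_n$, with smooth right and left eigenvectors satisfying $l_jr_k=\delta_{jk}$.
2. Each field is genuinely nonlinear ($\nabla\lambda_j\cdot r_j\equiv1$) or linearly degenerate ($\nabla\lambda_j\cdot r_j\equiv0$). The set of linearly degenerate indices is denoted by $\mathcal L$.
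3. The functions $f,\varphi,\Phi$ are smooth and, for $x$ in compact sets, bounded together with their derivatives. The functions $\varphi,\Phi$ vanish for large $|s|$. The functions $p,g$ are continuous, and $p$ is Lipschitz in $s$ for each $u$.

For $i\in\mathcal L$, the *contact curve* $C_i(x)$ is a short arc of the integral curve of $r_i$ through $x$. We write $\|\cdot\|$ for the $L^1$ norm in $s$ and $\operatorname{Var}$ for total variation.

We use three known facts about functions $y$ of small variation with $y-\bar x\in L^1$, where $\bar x$ is a constant state. The constants are uniform for $\bar x$ in a compact set.

**(F1)** For $f=0$ the system generates a semigroup $R_t$ of entropy solutions, which are the limits of front tracking approximations. For all $t\ge0$,
$$\|R_ty-R_ty'\|\le L\|y-y'\|,\qquad \operatorname{Var}R_ty\le L\operatorname{Var}y.$$
The speed of propagation is less than a constant $\Lambda$ [4, Chs. 7, 8].

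**(F2)** Within distance $\Lambda\kappa$ of a given point, $R_\kappa y$ differs in $L^1$ by $o(\kappa)$ from the solution of the Riemann problem at that point. On an open interval $I$ shortened by $\Lambda\kappa$ at both ends, it differs by at most $L\kappa\operatorname{Var}(y;I)^2$ from the solution of the linear system with $A(y)$ frozen at a point of $I$ [4, Ch. 9].

**(F3)** Let $f$ be $C^1$ and compactly supported in $s$, with $|f|$, $|f_x|$ and $\int\sup_x|f_s|\,ds$ bounded by $M$. On time intervals that are short in terms of $M$, alternation of $R_\kappa$ and $y\mapsto y+\kappa f$ converges in $L^1$ to an evolution $P(t,t')$ of entropy solutions of (1). It is $L$-Lipschitz in $L^1$, has propagation speed less than $\Lambda$, and satisfies [1,8]
$$\operatorname{Var}P(t,t')y\le C(\operatorname{Var}y+t-t'),\qquad P(t+\kappa,t)y=R_\kappa y+\kappa f(y,\cdot,t)+o(\kappa).$$

As in [4, Theorem 2.9], every $L^1$-Lipschitz curve $y(t)$ of small variation satisfies

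$$\|y(t)-P(t,t_0)y(t_0)\|\le L\int_{t_0}^t\liminf_{\kappa\downarrow0}\frac{\|y(t'+\kappa)-P(t'+\kappa,t')y(t')\|}{\kappa}\,dt'.\tag{4}$$

A *solution* of (1) is a function obtained locally in this way. More precisely, $[0,T]$ splits into finitely many intervals, and each corresponding strip is covered by overlapping trapezoids of determinacy on which $x$ coincides with a trajectory of $P$. The source may be modified outside each trapezoid. By finite speed of propagation, a solution is determined by its initial state. A control is *admissible* if its solution exists on $[0,T]$.

A process $\{u,x\}$ is *regular* if $x$ is a $C^2$ solution with bounded first and second derivatives and with values in a compact subset of $O$.

## 3. Necessary optimality condition

Fix a regular process and put $H=\langle\psi,f\rangle-\Phi$. The conjugate problem

$$\psi_t+A(x)^{\top}\psi_s=-H_x(\psi,x,s,t),\qquad \psi(s,T)=-\varphi_x(x(s,T),s)\tag{5}$$

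is linear and has a unique $C^1$ solution. For any function $\Psi$ of the state, write
$$\Psi[y|x]=\Psi(y)-\Psi(x)-\Psi_x(x)(y-x).$$
Define
$$h(v,s)=\langle\psi(s,0),p(v,s)\rangle-g(v,s),\qquad E(y,s,t)=H[y|x]+\langle\psi_s,F[y|x]\rangle,$$
where $x$ and $\psi$ are taken at $(s,t)$ in the second formula.

Let $\xi$ be an interior point of $S$, and let $x^*=x(\xi,0)$. Denote by $s_j(t)$ the characteristics $\dot s_j=\lambda_j(x(s_j,t))$, $s_j(0)=\xi$, and put $\hat x_j(t)=x(s_j(t),t)$.

For $i\in\mathcal L$ and $y_0\in C_i(x^*)$, define the *state* $y(t)$ and the *thickness* $b(t)$ of a layer by

$$y(t)\in C_i(\hat x_i(t)),\qquad l_i(y)(\dot y-f)=0,\qquad y(0)=y_0,\tag{6}$$

$$\dot b=b\sum_{k\ne i}m_k(y)\,l_k(y)(f-\dot y),\qquad b(0)=1,\qquad m_k=\frac{\nabla\lambda_i\cdot r_k}{\lambda_k-\lambda_i},\tag{7}$$

where $f=f(y,s_i(t),t)$. In terms of a parameter on the contact curve, (6) is a scalar ordinary differential equation. One of its solutions is $\hat x_i$. Hence, for $y_0$ near $x^*$, the solution exists on $[0,T]$ and $|y(t)-\hat x_i(t)|$ is comparable to $|y_0-x^*|$. Put

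$$I_i(y_0,\xi)=-b(T)\,\varphi[y(T)|\hat x_i(T)]+\int_0^Tb(t)E(y(t),s_i(t),t)\,dt,\tag{8}$$

with $\varphi$ taken at $s=s_i(T)$.

A step function $v:[0,1)\to U$ defines the needle variation

$$u_\varepsilon(s)=v\Big(\frac{s-\xi}{\varepsilon}\Big)\ \text{ on }[\xi,\xi+\varepsilon),\qquad u_\varepsilon=u\ \text{ elsewhere}.$$

Constant $v$ gives the usual needle. We associate with $v$ the problem

$$z_\theta+F(z)_\sigma=0,\qquad z(\sigma,0)=z_0(\sigma)=\begin{cases}p(v(\sigma),\xi),&\sigma\in[0,1),\\ x^*,&\sigma\notin[0,1).\end{cases}\tag{9}$$

This problem involves neither the source nor the cost.

**Theorem 3.1** *Let $\{u,x\}$ be a regular process. There is $\delta_*>0$, depending only on $F,f,x,S,T$, such that the following holds for almost every $\xi\in S$ and every step function $v$ with $\operatorname{Var}z_0<\delta_*$.*

*(a) There are unique Radon measures $\mu_i$ on $C_i(x^*)\setminus\{x^*\}$, $i\in\mathcal L$, with $\int|y-x^*|\,d\mu_i<\infty$, such that*

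$$\lim_{\theta\to\infty}\int\Psi(z(\sigma,\theta))\,d\sigma=\sum_{i\in\mathcal L}\int\Psi\,d\mu_i\tag{10}$$

*for every smooth $\Psi$ with $\Psi(y)=O(|y-x^*|^2)$.*

*(b) The control $u_\varepsilon$ is admissible for small $\varepsilon$, and*

$$J(u_\varepsilon)-J(u)=-\varepsilon\big(I(v,\xi)-I(u(\xi),\xi)\big)+o(\varepsilon),\tag{11}$$

*where*

$$I(v,\xi)=\int_0^1h(v(\sigma),\xi)\,d\sigma+\sum_{i\in\mathcal L}\int I_i(y_0,\xi)\,\mu_i(dy_0).$$

*(c) If the process is optimal, then*

$$I(u(\xi),\xi)=\max\{I(v,\xi):\operatorname{Var}z_0<\delta_*\}.\tag{12}$$

For $v\equiv u(\xi)$ the measures vanish, so $I(u(\xi),\xi)=h(u(\xi),\xi)$.

Suppose that $A$ is a constant diagonal matrix, $g=0$ and $v$ is constant. Then $b\equiv1$, and $\mu_i$ is the unit mass at the state obtained from $x^*$ by replacing its $i$-th component with $p_i(v,\xi)$. Integration of $\frac d{dt}\big(\psi_i(y_i-x_i)\big)$ along $s_i$ turns (12) into the maximum condition of [2].

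**Corollary 3.2** *If $\mathcal L$ is empty, then every regular optimal process satisfies, for almost every $\xi$, the pointwise condition*

$$h(v,\xi)\le h(u(\xi),\xi)\quad\text{for all }v\in U\text{ with }|p(v,\xi)-x^*|<\delta_*/2.\tag{13}$$

*If $\mathcal L$ is not empty, there is a problem with the same flux and a constant optimal state in which (13) fails for every $\delta_*>0$.*

Let $Q_i(\xi)$ be the second derivative of $I_i(\cdot,\xi)$ at $x^*$ along the flow of $r_i$.

**Corollary 3.3** *Let a regular process be optimal, and let $p,g$ be $C^2$ in $u$. For almost every $\xi$ such that $u(\xi)$ is interior to $U$,*

$$h_{uu}(u(\xi),\xi)(e,e)+\sum_{i\in\mathcal L}Q_i(\xi)\big(l_i(x^*)\,p_u(u(\xi),\xi)e\big)^2\le0,\qquad e\in\mathbb R^r.\tag{14}$$

The proof of the theorem has four stages. We construct the varied solution, study its backward characteristics, estimate its increment pointwise, and follow the layers that remain.

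Below, $C$ and $c$ are positive constants depending only on $F,f,x,S,T$. Constants $K$ may also depend on the time step $\tau$ introduced next. None of them depends on $\varepsilon$ or $\xi$.

### 3.1. Existence of the varied process

Split $[0,T]$ into intervals $[t_0,t_0+\tau]$. A *cell* is a trapezoid
$$|s-\bar s|\le\Lambda(3\tau-(t-t_0)),\qquad t_0\le t\le t_0+\tau.$$
Let $\chi(s)$ be a smooth cut-off at scale $\tau$, equal to one on its base. Put $\bar x=x(\bar s,t_0)$ and

$$\tilde x=\bar x+\chi(x-\bar x),\qquad \tilde f(y,s,t)=\chi\big(f(y,s,t)-f(\tilde x,s,t)\big)+\tilde x_t+F(\tilde x)_s .$$

In the cell, $\tilde x=x$ and $\tilde f=f$. The bound $M$ for $\tilde f$ and the Lipschitz constant of $\tilde x$ do not depend on $\tau$, and $\operatorname{Var}\tilde x\le C\tau$. Thus (F3) applies for small $\tau$. By (F2) and (4), $\tilde x$ is a trajectory of $P$. When working in a cell we use this modified problem and omit the tildes.

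**Lemma 3.4** *If $w_0$ is supported in $S$ and has sufficiently small variation, the solution $x+w$ with $w(0)=w_0$ exists on $[0,T]$, and*

$$\|w(t)\|\le K\|w_0\|,\qquad \operatorname{Var}w(t)\le K\operatorname{Var}w_0.$$

*Proof.* Finitely many overlapping cells cover the domain of influence of $S$. It therefore suffices to prove both estimates in one modified problem, started from $x+\chi w(t_0)$, and to iterate. The first estimate follows from (F3).

Let a superscript $\eta$ denote translation in $s$ by $\eta>0$. Apply (4) to $y=x+w^\eta$. By (F3), the numerator in (4) is at most $\|\Delta_\kappa\|+K\kappa\eta\|w\|+o(\kappa)$, where

$$\Delta_\kappa=R_\kappa(x+w^\eta)-R_\kappa x-R_\kappa(x^\eta+w^\eta)+R_\kappa x^\eta.$$

We claim that $\limsup\kappa^{-1}\|\Delta_\kappa\|\le K\eta\operatorname{Var}w$. Cut the line at finitely many points so that the variations of $x,x^\eta,w^\eta$ on each remaining interval are arbitrarily small. The sum of the quadratic errors in (F2) is then an arbitrarily small multiple of $\kappa$.

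Near a cut point we compare two Riemann problems with the same jump $[w^\eta]$, displaced in the state space by $x-x^\eta=O(\eta)$. Their wave sizes differ by $O(\eta|[w^\eta]|)$ and their speeds by $O(\eta)$. The contribution to $\|\Delta_\kappa\|$ is $O(\kappa\eta|[w^\eta]|)+o(\kappa)$.

On a remaining interval $I$, the linear solution with frozen matrix $A$ is $y+\kappa T_Ay$, where
$$T_Ay=\kappa^{-1}\sum_kr_kl_k\big(y(s-\lambda_k\kappa)-y(s)\big).$$
On the shortened interval, $\|T_Ay-T_{A'}y\|\le C|A-A'|\operatorname{Var}(y;I)$. Also $T_Ax\to-Ax_s$. Up to negligible terms, $\kappa^{-1}\Delta_\kappa$ therefore equals

$$\big(T_{A(x+w^\eta)}-T_{A(x^\eta+w^\eta)}\big)w^\eta-\big(A(x+w^\eta)-A(x)\big)x_s+\big(A(x^\eta+w^\eta)-A(x^\eta)\big)x^\eta_s ,$$

with all matrices frozen at the same point of $I$. Its norm is at most
$$C\eta\operatorname{Var}(w^\eta;I)+C\sup|w|\int_I\big(\eta|x_s|+|x_s-x_s^\eta|\big)\,ds.$$
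Since $x\in C^2$, summation proves the claim.

The support of $w$ is bounded, so $\|w\|\le K\operatorname{Var}w$. Thus (4) gives
$$\|w^\eta(t)-w(t)\|\le L\eta\operatorname{Var}w(t_0)+K\eta\int_{t_0}^t\operatorname{Var}w\,dt'.$$
Divide by $\eta$, let $\eta\to0$ and apply Gronwall's inequality. $\square$

For a needle, $\operatorname{Var}w_0=\operatorname{Var}z_0+O(\varepsilon)$. Hence the varied solution $x^\varepsilon$ exists and

$$\|x^\varepsilon(t)-x(t)\|\le K\varepsilon.\tag{15}$$

In each modified problem its variation is at most $C\delta$, where $\delta=\tau+K\delta_*$. We can make $\delta$ as small as needed by choosing first $\tau$ and then $\delta_*$.

### 3.2. Backward characteristics

In a cell, approximate $x^\varepsilon$ by the front tracking algorithm of [4, Ch. 7] with accuracy $\nu$. Approximate the initial data uniformly within $\nu$. After each time step $\kappa$, add $\kappa f$ and restart the algorithm. For this purpose $f$ is sampled on a grid in $s$ with error at most $\nu$.

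Denote the result by $x^\nu$. By (F1) and (F3), it converges to $x^\varepsilon$ when first $\nu\to0$ and then $\kappa\to0$. In statements about $x^\nu$, the symbol $o(1)$ refers to this limit, with $\varepsilon$ fixed.

We recall the properties of the algorithm.

- Physical fronts join states on elementary wave curves and have speed errors $O(\nu)$. Rarefaction fronts have size at most $\nu$.
- Non-physical fronts form an additional, fastest family, of total size at most $\nu$.
- Interactions are binary. A family that enters an interaction has at most one outgoing front. Two contact fronts of one family simply merge.
- In any other interaction, of fronts of sizes $\alpha,\beta$, the total size in each family increases by at most $C\alpha\beta$.

At a restart the wave sizes increase by amounts with sum $O(\kappa+\nu)$. Glimm's estimate therefore gives $\operatorname{Var}x^\nu\le C\delta$ and $\sum\alpha\beta\le C\delta$.

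Let $\gamma$ be a curve whose speed is within $C\delta$ of $\lambda_j(\bar x)$. Then

$$\text{the fronts of families }k\ne j\text{ arriving at }\gamma\text{ have total size at most }C\delta.\tag{16}$$

Indeed, consider the total size of the higher families to the left of $\gamma$ and the lower families to its right. It loses the size of every arriving front. It gains only through the interactions and restarts just estimated.

From any point of the cell we construct a backward $j$-path $\gamma(t)$, down to $t=t_0$, together with a state $a(t)$. In a closed polygon where $x^\nu=a$, the path has speed $\lambda_j(a)$. It passes through fronts of other families. If it would leave the polygon through a $j$-front, it slides along that front and retains the state $a$. The speed of a $j$-front lies between $\lambda_j(\text{right state})-C\nu$ and $\lambda_j(\text{left state})+C\nu$. Hence
$$\dot\gamma=\lambda_j(a)+O(\nu)$$
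also during sliding.

The path may reach a vertex, that is, an interaction point or the centre of a restart fan. It then has the lower outgoing families on its left and the higher ones on its right. We change $a$ step by step, walking round the vertex. If there is exactly one outgoing $j$-front, we go round on the side that avoids it. We stop in the first angle below the vertex that has the higher incoming families on its left and the lower ones on its right. Thus a $j$-front is crossed only when an outgoing $j$-rarefaction has been split.

The changes of $a$ are of four kinds.

**(S1)** Steps across physical fronts of families $k\ne j$. By (16) and the interaction estimates, their total size is at most $C\delta$.

**(S2)** Steps across a $j$-rarefaction born in an interaction of two fronts of other families. At one vertex they total at most $C\alpha\beta$. By (16), the sum of $\alpha+\beta$ over these vertices is at most $C\delta$.

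**(S3)** The increments $\kappa f$ at restarts.

**(S4)** Steps across non-physical fronts and across $j$-rarefactions split at restarts. Their total size is $o(1)$.

To check the last assertion, note that a non-physical front meets the path at most once. Its size changes by a bounded factor before the next restart. These fronts therefore contribute $O(\nu/\kappa)$. A $j$-rarefaction at a restart has size $O(\nu+\kappa\alpha)$, where $\alpha$ is the size of the old front if that front belongs to another family, and zero otherwise. By (16), these rarefactions contribute $O(\nu/\kappa+\kappa)$.

In particular, $\operatorname{Var}a\le C\delta$. Along the path write $x=x(\gamma(t),t)$ and

$$G=\lambda_j(a)(a-x)-F(a)+F(x).$$

**Lemma 3.5** *For sufficiently fine approximations, on every part of every $j$-path,*

$$\int|G|^2dt\le K\varepsilon,\tag{17}$$

$$\int|a-x|^2dt\le K\varepsilon\quad(j\notin\mathcal L),\qquad \Big|\int\big(\lambda_j(a)-\lambda_j(x)\big)dt\Big|\le K\varepsilon\quad(j\in\mathcal L).\tag{18}$$

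*Proof.* By conservation, the increment of $\int_{-\infty}^{\gamma(t)}(x^\nu-x)\,ds$ equals $\int G\,dt$ plus the integral of the difference of the sources, up to $o(1)$. By (15), $|\int G\,dt|\le K\varepsilon$ on every time interval. Integration by parts gives

$$\Big|\int\langle B,G\rangle\,dt\Big|\le K\varepsilon\,(\sup|B|+\operatorname{Var}B)\tag{19}$$

for every function $B(t)$ of bounded variation. The choice $B=G$ proves (17).

Write $x-a=\beta r_j(a)+w'$ with $l_j(a)w'=0$. Since
$$G=(A(a)-\lambda_j(a))w'+F[x|a],$$
we have

$$|w'|\le C(|G|+\beta^2).\tag{20}$$

If $j\notin\mathcal L$, then $l_jF_{xx}(r_j,r_j)=1$. Hence
$$l_j(a)G=\tfrac12\beta^2+O\big(|\beta||w'|+|w'|^2+|\beta|^3\big)\ge\tfrac14\beta^2-C|G|^2 .$$
Now (19) with $B=l_j(a)$, together with (17) and (20), gives the first estimate in (18).

If $j\in\mathcal L$, both $G$ and $\lambda_j(a)$ are constant as $a$ moves along a contact curve. At $a=x$ the derivative of $G$ in $a$ is $\lambda_j(x)-A(x)$. Thus the numbers $l_k(x)G$, $k\ne j$, are coordinates on the set of nearby contact curves, and they vanish on $C_j(x)$. Consequently $\lambda_j(a)-\lambda_j(x)=\langle B(a,x),G\rangle$ with a smooth $B$. Apply (19). $\square$

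### 3.3. A pointwise estimate of the state increment

Draw from $(\xi,0)$ the integral curves of the speeds $\frac12(\lambda_i+\lambda_{i+1})(x(s,t))$. They divide the strip into sectors $\Sigma_1,\dots,\Sigma_n$. The characteristic $s_i$ lies in $\Sigma_i$, at distance at least $ct$ from its sides. A path crosses each side at most once.

Introduce the weights
$$\rho_0=\varepsilon+t+|s-\xi|,\qquad \rho_j=\begin{cases}\varepsilon+|s-s_j(t)|,&j\in\mathcal L,\\ \rho_0,&j\notin\mathcal L.\end{cases}$$
Then $\rho_j\le C\rho_0$ everywhere, and $\rho_j\ge c\rho_0$ in the closed sectors $\Sigma_i$, $i\ne j$.

Let $y$ be near $x=x(s,t)$. For $i\in\mathcal L$, let $\pi_i(y)$ be the point of $C_i(x)$ with $l_i(x)(y-\pi_i(y))=0$. For $i\notin\mathcal L$, put $\pi_i(y)=x$. In both cases set $d_i(y)=|y-\pi_i(y)|$.

**Lemma 3.6** *For every $t$ and almost every $s$ with $(s,t)\in\Sigma_i$,*

$$d_i(x^\varepsilon)\le K\sqrt{\varepsilon/\rho_0},\qquad |x^\varepsilon-x|\le K\sqrt{\varepsilon/\rho_i}.\tag{21}$$

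*In each cell the same bounds hold for sufficiently fine approximations $x^\nu$.*

*Proof.* In $\Sigma_i$ define
$$q_j(y)=l_j(y)(y-\pi_i(y))\quad(j\ne i),\qquad q_i(y)=l_i(y)(y-x).$$
In every sector,

$$q_j(y)=l_j(y)(y-x)+O(|y-x|^2).\tag{22}$$

Up to constants $C$, the bounds (21) are equivalent to $|q_j|\le K\sqrt{\varepsilon/\rho_j}$ for all $j$.

They hold at $t=0$. Assume that they hold at $t_0$, and fix a cell. They then hold also for the states in the initial Riemann fans of $x^\nu$. Indeed, in $\Sigma_i$ every wave of such a fan, other than an $i$-contact, has size at most $C$ times the larger of the two values of $d_i$.

Let $N$ be the least number such that $|q_j(x^\nu)|\le N\sqrt{\varepsilon/\rho_j}$ almost everywhere in the cell, for all $j$. It is finite. We shall prove that $N\le K+C\delta N$.

*Variation of $q_j$ along a path.* Consider a part $[t',\bar t]$ of a $j$-path on which $\rho_0\ge\rho$, and put $\omega=CN\sqrt{\varepsilon/\rho}$. Every state adjacent to this part has $d_i\le\omega$ in $\Sigma_i$. On a side of a sector it is within $\omega$ of $x$. Consequently every physical front met in $\Sigma_i$ has size at most $C\omega$, unless it is an $i$-contact.

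Let $q^*$ be the supremum of $|q_j(a)|$ on this part, including the intermediate states at vertices. For $k\ne j$, the relations $l_jr_k=0$ give
$$\nabla q_j\cdot r_k=O(d_i)\quad(j\ne i),\qquad \nabla q_i\cdot r_k=O(|y-x|)=O(d_i+|q_i|).$$
Thus a step (S1) of size $\alpha$ changes $q_j$ by at most $C(\omega+q^*)\alpha$. For a front of size $O(\omega)$ this is Taylor's formula. For an $i$-contact we integrate along the contact curve, on which $d_i\le C\omega$.

In a step (S2) at least one incoming front is not an $i$-contact. Hence $\alpha\beta\le C\omega(\alpha+\beta)$. By (22), a change of sector contributes at most $C\delta\omega$. The steps (S4) contribute $o(1)$.

The steps (S3) and the motion of $x$ contribute, up to $o(1)$, the integral of
$$\partial_yq_j\cdot f(a,\gamma,t)+\partial_xq_j\cdot\big(x_t+\lambda_j(a)x_s\big).$$
By (1) and (22) this expression vanishes at $a=x$. It is therefore $O(|a-x|)$. By (20) and (22), $|a-x|\le C(|G|+|q_j|)$. In view of (17), the integral is at most $K\sqrt\varepsilon+C\tau q^*$.

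Adding these contributions and absorbing $C\delta q^*$, we obtain

$$|q_j(a(\bar t))|\le2|q_j(a(t'))|+C\delta N\sqrt{\varepsilon/\rho}+K\sqrt\varepsilon.\tag{23}$$

*Choice of $t'$.* Let $\bar\rho$ be the value of $\rho_j$ at the upper end of the path.

Suppose that $j\notin\mathcal L$. During a backward time interval of length $c\bar\rho$ we have $\rho_0\ge\bar\rho/2$. If this interval reaches $t_0$, take $t'=t_0$. Otherwise (18) provides a time $t'$ in it with $|a-x|^2\le K\varepsilon/\bar\rho$.

Suppose that $j\in\mathcal L$. By (18) and Gronwall's inequality for $\gamma-s_j$, we have $\rho_j\ge\bar\rho/2-K_1\varepsilon$ along the whole path, with $K_1$ independent of $N$. If $\bar\rho\le4K_1\varepsilon$, the desired bound follows from the boundedness of $q_j$. Otherwise $\rho_j\ge\bar\rho/4$ and $\rho_0\ge c\bar\rho$ along the path, and we take $t'=t_0$.

The weights are bounded in the cells under consideration. Thus in all cases
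$$|q_j(a(\bar t))|\le(K+C\delta N)\sqrt{\varepsilon/\bar\rho}.$$
Hence $N\le K+C\delta N$, and $N\le2K$ for small $\delta$. Pass to the limit in the approximation and proceed to the next time interval. $\square$

### 3.4. Motion of the layers

**Lemma 3.7** *Assertion (a) of Theorem 3.1 holds. Moreover, fix $t\in(0,T]$. Let $\Psi(y,s)$ be continuous, smooth in $y$, and $O(|y-x(s,t)|^2)$. Then*

$$\lim_{\varepsilon\to0}\frac1\varepsilon\int\Psi(x^\varepsilon(s,t),s)\,ds=\sum_{i\in\mathcal L}\int b(t)\,\Psi(y(t),s_i(t))\,\mu_i(dy_0),\tag{24}$$

*where $y,b$ solve (6), (7).*

*Proof.* Fix $i\in\mathcal L$ and a smooth function $\zeta$ on $C_i(x^*)$ that vanishes near $x^*$. We construct a density that is almost conserved.

On $C_i(\hat x_i(t))$ define $Z(y(t),t)=\zeta(y_0)/b(t)$. Extend it to a neighbourhood of this curve by
$$Z\Big(y+\sum_{k\ne i}c_kr_k(y),t\Big)=Z(y,t)\Big(1+\sum_{k\ne i}c_km_k(y)\Big).$$
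For small $\delta_*$ this neighbourhood contains all the states needed below. On the curve,

$$Z\,\nabla\lambda_i\cdot r_k+(\lambda_i-\lambda_k)Z_y\cdot r_k=0,\qquad Z_t+Z_y\cdot f(y,s_i(t),t)=0.\tag{25}$$

The first identity follows from the definition of $m_k$. For the second, add the relations $Z_t+Z_y\dot y=-Z\dot b/b$ and $Z_y(f-\dot y)=Z\dot b/b$.

The function $Z$ vanishes near $\hat x_i(t)$. By (21) we can choose $D$ so that $Z(x^\varepsilon,t)$ and $Z(x^\nu,t)$ vanish near the edges of the band $|s-s_i(t)|\le D\varepsilon$ for $t\ge\theta\varepsilon$. Here $\theta$ is large enough for the band to lie in $\Sigma_i$. Put
$$\mathcal Z_\varepsilon(t)=\frac1\varepsilon\int_{|s-s_i(t)|\le D\varepsilon}Z(x^\varepsilon(s,t),t)\,ds.$$
We claim that

$$|\mathcal Z_\varepsilon(t)-\mathcal Z_\varepsilon(\theta\varepsilon)|\le K_\zeta\,\theta^{-1/2},\qquad \theta\varepsilon\le t\le T.\tag{26}$$

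Work with $x^\nu$ in cells centred on $s_i$. In the band, all states lie within $\omega=K_\zeta\theta^{-1/2}$ of $C_i(\hat x_i(t))$. A front of speed $\dot s$ contributes $-\dot s[Z]$ to the derivative of $\int Z\,ds$, where brackets denote the jump. The jumps $[\lambda_iZ]$ sum to zero. We may therefore replace each contribution by $[(\lambda_i-\dot s)Z]$.

The $i$-contacts and the non-physical fronts then contribute $o(1)$ in total. Any other front has size $\alpha\le C\omega$. By the first identity in (25), it contributes $O(\omega\alpha)$. Apply (16) to the curves $s_i(t)+d$ and integrate over $|d|\le D\varepsilon$. This shows that the time integral of the total size of these fronts in the band is $O(D\varepsilon)$. Their total contribution is thus $O(\omega D\varepsilon)$.

The restarts and the explicit dependence on $t$ contribute $\iint(Z_t+Z_yf)\,ds\,dt+o(1)$. By the second identity in (25), this is also $O(\omega D\varepsilon)+o(1)$. Passing to the limit proves (26).

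First apply (26) to the constant solution $x^*$ with $f=0$. In this case $y(t)=y_0$, $b=1$, and the varied solution is $z((s-\xi)/\varepsilon,t/\varepsilon)$. Hence

$$\int_{|\sigma-\lambda_i(x^*)\theta|\le D}Z(z(\sigma,\theta),0)\,d\sigma\tag{27}$$

satisfies the Cauchy criterion as $\theta\to\infty$. Its limit is a positive linear functional of $\zeta$, and so equals $\int\zeta\,d\mu_i$ for a Radon measure $\mu_i$. By (F1), $\int|y-x^*|\,d\mu_i\le C\|z_0-x^*\|$.

Return to the general solution and fix $\theta$. On an interval of length $O(\varepsilon)$ around $\xi$, the initial states of $x^\varepsilon$ and of the rescaled $z$ differ by $O(\varepsilon^2)$ in $L^1$. The source, cut off at this scale, contributes $O(\varepsilon^2)$ during the time $\theta\varepsilon$. By (4) and finite speed of propagation, $\mathcal Z_\varepsilon(\theta\varepsilon)$ tends to (27). Letting $\varepsilon\to0$ and then $\theta\to\infty$ in (26), we find

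$$\lim_{\varepsilon\to0}\mathcal Z_\varepsilon(t)=\int\zeta\,d\mu_i.\tag{28}$$

Suppose now that $\Psi$ vanishes for $|y-x(s,t)|\le\eta$. By (21), for small $\varepsilon$ its integral is concentrated in bands of width $O(\varepsilon)$ around $s_i(t)$, $i\in\mathcal L$. In each band $x^\varepsilon$ approaches the contact curve uniformly. Thus (24) follows from (28) with $\zeta(y_0)=b(t)\Psi(y(t),s_i(t))$.

For general $\Psi$, cut off smoothly the region $|y-x|\le2\eta$. By (15) and the moment bound for $\mu_i$, this changes both sides of (24) by $O(\eta)$, uniformly in $\varepsilon$. Hence (24) holds in general.

For the constant solution, (24) is (10). The measures are unique because the punctured contact curves are disjoint. $\square$

### 3.5. Completion of the proofs

*Proof of Theorem 3.1.* Subtract the equations for $x^\varepsilon$ and $x$, and use $\psi$ as a test function. By (5) we obtain the exact increment formula

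$$J(u_\varepsilon)-J(u)=-\int_S\big(h(u_\varepsilon,s)-h(u,s)\big)ds+\int\varphi[x^\varepsilon|x]\Big|_{t=T}ds-\iint E(x^\varepsilon,s,t)\,ds\,dt.$$

Let $\xi$ be a Lebesgue point of $h(u(s),s)$ at which (2) holds, and divide by $\varepsilon$. The first term tends to $h(u(\xi),\xi)-\int_0^1h(v(\sigma),\xi)\,d\sigma$.

Lemma 3.7 applies to the second term and, for each $t>0$, to the inner integral in the third. By (15), dominated convergence applies in $t$. By (8), these two terms together tend to $-\sum_i\int I_i\,d\mu_i$. This proves (11), and (12) follows. $\square$

*Proof of Corollary 3.2.* The first assertion is (12) for constant $v$.

For the second, let $i\in\mathcal L$ and fix a constant state $x^*$. Take
$$U=C_i(x^*),\qquad p(u,s)=u,\qquad x^0=x^*,\qquad f=0,\qquad \Phi=0.$$
Put $g=-|u-x^*|^2$ and $\varphi=2|x-x^*|^2$, with $\varphi$ cut off outside the domain of influence of $S$. Every admissible initial state is translated with speed $\lambda_i(x^*)$. Hence $J(u)=\int_S|u-x^*|^2ds$, and $u\equiv x^*$ is optimal. Here $\psi=0$, so $h(v,\xi)=|v-x^*|^2$ has a strict minimum at the optimal value. $\square$

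*Proof of Corollary 3.3.* We use the following theorem of Chen, Xiang and Zhang [7]. For data $x^*+\alpha w_0$, with $w_0$ compactly supported and of bounded variation, the solution of the homogeneous system differs in $L^1$ by $O(\alpha^2)$, uniformly in $\theta$, from
$$x^*+\alpha\sum_jw_j(\sigma-\lambda_j(x^*)\theta,\alpha\theta)\,r_j(x^*).$$
Here $w_j$ has initial value $l_j(x^*)w_0$. It solves Burgers' equation for $j\notin\mathcal L$ and is independent of time for $j\in\mathcal L$.

Take $v=u(\xi)+\alpha e$. By (F1), the same approximation holds for $z$, with $w_0=p_ue$ on $[0,1)$ and $w_0=0$ elsewhere. Both $z$ and its approximation are uniformly within $O(\alpha)$ of $x^*$.

Let $\Psi(y)=\frac12\sum_{i\in\mathcal L}Q_i\,\big(l_i(x^*)(y-x^*)\big)^2$. On $C_i(x^*)$ we have $I_i=\Psi+O(|y-x^*|^3)$, and $\int|y-x^*|^3d\mu_i=O(|\alpha|^3)$. Therefore (10) gives
$$\sum_{i\in\mathcal L}\int I_i\,d\mu_i=\frac{\alpha^2}2\sum_{i\in\mathcal L}Q_i\,(l_ip_ue)^2+O(|\alpha|^3).$$
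Expand (12) for both signs of $\alpha$. The first-order term must vanish, and the second-order term gives (14). $\square$

## 4. An illustrative example

Consider the Euler equations of a polytropic gas, with $f=0$. Denote the density by $\varrho$, the velocity by $V$, the pressure by $\Pi$ and the adiabatic exponent by $\gamma_0>1$. The state is
$$x=\Big(\varrho,\ \varrho V,\ \frac{\Pi}{\gamma_0-1}+\frac{\varrho V^2}2\Big).$$
Let the optimal process be regular. The two acoustic fields are genuinely nonlinear, so $\mathcal L=\{2\}$, and $s_2(t)$ is the particle path issuing from $\xi$.

Along a contact curve $V$ and $\Pi$ are constant. These curves are straight lines with direction $r_2=(1,V,V^2/2)$, and $F[y|x]=0$ on them.

Let $\varrho_0$ and $\varrho(t)$ be the optimal density on the particle path at times $0$ and $t$. Equation (6) says that the layer keeps its specific entropy and takes the surrounding pressure and velocity. Equation (7) says that it keeps its mass. If its initial density is $\varrho'$, then its density at time $t$ is $\varrho'\varrho(t)/\varrho_0$, and $b(t)=\varrho_0/\varrho(t)$.

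(a) Suppose that $\varphi$ and $\Phi$ depend on the state only through $V$ and $\Pi$. They are then constant on the contact lines, and $I_2=0$. The pointwise condition (13) is valid for this class of costs.

(b) Suppose that $\Phi=0$ and that $\varphi=(\varrho-\eta(s))^2$ on the domain of influence of $S$, where $\eta$ is a smooth target density. Then
$$I_2=-\frac{\varrho(T)}{\varrho_0}(\varrho'-\varrho_0)^2.$$
For a constant needle of sufficiently small amplitude, (12) becomes

$$h(v,\xi)-h(u(\xi),\xi)\le\frac{\varrho(T)}{\varrho_0}\int(\varrho'-\varrho_0)^2\,d\mu_2 .$$

If the needle changes only the density, by $\Delta\varrho$, the integral equals $(\Delta\varrho)^2$. For a general small needle, the proof of Corollary 3.3 shows that it equals
$$\Big(\Delta\varrho-\frac{\Delta\Pi}{c_0^2}\Big)^2$$
up to terms of third order, where $c_0$ is the speed of sound at $(\xi,0)$.

Thus, of the three characteristics issuing from the needle, only the particle path carries a correction to Pontryagin's condition. In case (b), the weight of this correction is the compression of the gas along that path.
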